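# Semi-Random Dueling Bandits: Minimax Regret When Only the Minimum Accuracy of Feedback Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual dueling bandits, a learner must find good arms from noisy pairwise preferences. Guarantees for large arm sets typically assume a known link between reward gaps and preference probabilities. We study a semi-random model in which the bias toward the better arm is at least $\kappa$ times the reward gap, optionally at most $L$ times it, and otherwise adversarial. We give an algorithm for general reward classes and prove that it is nearly optimal for linear rewards. In dimension $d\gtrsim\log T$, the minimax regret is
$$\min\Big\{T,\ (dT/\kappa)^{2/3},\ d\sqrt{LT/\kappa^3}\Big\}$$
up to logarithmic factors, compared with $d\sqrt T/\kappa$ for a known link. In particular, an adversary who only *corrects wrong answers* of a Bradley–Terry–Luce annotator raises the regret from $d\sqrt T$ to $(dT)^{2/3}$. The upper bound extends to kernel rewards, including the neural tangent kernel.

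## 1 Introduction

Contextual dueling bandits (Dudík et al., 2015; Saha, 2021; Bengs et al., 2022) describe systems that repeatedly show two options and are told which one is preferred. Examples include search ranking and the collection of human feedback for language models. The answer is usually modeled by applying a known link function to the difference of two latent rewards, as in the Bradley–Terry–Luce (BTL) model.

This assumption specifies exactly how often annotators err, so it fails even when they are more accurate than expected. A weaker assumption, used for convex optimization by Jamieson et al. (2012), only puts a floor on their accuracy. Recent work removes the known link in policy optimization and offline alignment (Zhang & Ying, 2025; Kallus, 2025), but does not bound regret. With $K$ arms, the algorithm of Dudík et al. (2015) needs no link, but pays a factor $\sqrt K$ that is prohibitive for large arm sets. To our knowledge, the following question has remained open:

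*What is the optimal regret for large, adversarially chosen arm sets when only a floor on the accuracy of the feedback is known?*

In this paper, we answer it with an analysis that shares some features with that of Verma et al. (2025). They estimate only reward *differences*, use the greedy arm as a reference, and bound the regret of a round by the uncertainty about a single duel. Their uncertainty is the width of a confidence ellipsoid, which requires the link. Ours is the extent to which candidate reward functions contradict each other about a duel. We prove that either some duel is informative enough to pay for its regret, or the greedy arm is nearly optimal (Theorem 1). Unlike in their algorithms, the informative duel may have to exclude the greedy arm.

This dichotomy gives a regret bound for general reward classes that does not depend on the number of arms (Theorem 2). We match it for linear rewards in all four parameters $d,T,\kappa,L$ (Theorem 3). We also show that a floor alone does not permit $\sqrt T$ regret in any fixed dimension $d\ge11$, even for weak regret (Theorem 4). Section 4 derives consequences for corrected BTL feedback, unknown links, and kernel rewards.

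## 2 Problem Setting

**Contextual dueling bandits.** An unknown reward function $f^\star:\mathcal X\to[-1,1]$ is fixed on a set $\mathcal X$ of context-arm pairs. There are $T\ge2$ rounds. In round $t$, an adaptive adversary reveals a finite set $\mathcal X_t\subset\mathcal X$ of any size. The learner selects a duel $z_t=(x_{t,1},x_{t,2})\in\mathcal X_t^2$ and observes $y_t\in\{-1,1\}$, where $1$ means that the first arm won. The two arms may coincide. For $z=(x,x')$, let $D_f(z)=f(x)-f(x')$. We write $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$.

Rewards are *linear* if $f^\star(x)=\langle\theta,x\rangle$, with $\theta$ and all arms in the unit ball of $\mathbb R^d$.

**Semi-random preference model.** The *bias* $m_t$ is the conditional mean of $y_t$ given the past and $z_t$. The learner knows two numbers $\kappa\in(0,1/2]$ and $L\in[\kappa,\infty]$, and we put $\rho=L/\kappa$. With the convention $\infty\cdot0=\infty$, define the nondecreasing functions
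$$\underline m(D)=\begin{cases}\kappa D,&D>0,\\-\min\{1,L|D|\},&D\le0,\end{cases}\qquad\overline m(D)=-\underline m(-D).$$

**Assumption 1.** In every round, $\underline m(D_{f^\star}(z_t))\le m_t\le\overline m(D_{f^\star}(z_t))$.

Thus, for a reward gap $D$, the bias favors the better arm by at least $\kappa|D|$ and at most $L|D|$. The adversary may choose it within these limits after seeing the duel. When $L=\infty$, only the floor is imposed.

**Performance measure.** The average regret is
$$\mathfrak R_T^a=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f^\star(x)-\frac{f^\star(x_{t,1})+f^\star(x_{t,2})}2\Big).$$
The weak regret $\mathfrak R_T^w\le\mathfrak R_T^a$ uses the larger of the two rewards in place of their mean.

## 3 Semi-Random Dueling Bandits

A candidate reward function no longer determines a likelihood. It determines only an interval of possible biases, and we base both estimation and arm selection on these intervals.

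### 3.1 Reward Function Estimation Using Prediction Bands

Let $\mathcal F$ be a finite class of functions from $\mathcal X$ to $[-1,1]$, and let $\varepsilon\ge0$ be a tolerance. The *band* of $f\in\mathcal F$ on a duel $z$ is
$$B_f(z)=\big[\underline m(D_f(z)-2\varepsilon),\ \overline m(D_f(z)+2\varepsilon)\big]\subset[-1,1].$$
For a distribution $\nu$ on $\mathcal F$, the *disagreement* on $z$ is
$$I_\nu(z)=\min_{c\in[-1,1]}\mathbb E_{f\sim\nu}\operatorname{dist}(c,B_f(z))^2.\tag{1}$$
When it is large, every possible bias contradicts some of the candidates substantially.

Within a round, let $x_f$ be a fixed maximizer of $f$ over $\mathcal X_t$. The estimated regret of an arm is $\Delta_\nu(x)=\mathbb E_{f\sim\nu}[f(x_f)-f(x)]$. A *greedy arm* is a minimizer of $\Delta_\nu$.

### 3.2 Semi-Random Dueling Bandit Algorithm

For $\lambda>0$, define the net cost of a duel as
$$\Phi_\nu(x,x')=\lambda\big(\Delta_\nu(x)+\Delta_\nu(x')\big)-\tfrac14I_\nu(x,x').$$

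> **Algorithm SRDB.** Parameters: $\mathcal F,\varepsilon,\kappa,L$, and $\lambda\in(0,1]$.
>
> Let $\nu_1$ be uniform on $\mathcal F$. For $t=1,\dots,T$:
>
> 1. Receive $\mathcal X_t$, play a duel $z_t$ that minimizes $\Phi_{\nu_t}$, and observe $y_t$.
> 2. Let $c_t$ attain the minimum in (1) for $\nu_t$ and $z_t$. Define $b_t(f)$ so that $c_t+b_t(f)$ is the point of $B_f(z_t)$ nearest to $c_t$.
> 3. With $R_t(f)=f(x_f)-\frac12(f(x_{t,1})+f(x_{t,2}))$, set
> $$Z_t(f)=\lambda R_t(f)+b_t(f)(y_t-c_t)-\tfrac12b_t(f)^2.$$
> 4. Update $\nu_{t+1}(f)\propto\nu_t(f)\exp(Z_t(f)/32)$.

The last two terms of $Z_t(f)$ reward $f$ when its band predicts the outcome better than $c_t$ does. The first term is an optimistic bonus in the style of T. Zhang (2022). Trading regret against information in step 1 follows the estimation-to-decisions principle (Foster et al., 2021; 2023).

### 3.3 Regret Analysis

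We measure complexity by a variant of the eluder dimension (Russo & Van Roy, 2013) for reward differences.

**Definition 1.** The dimension $\dim(\mathcal F,X,\tau)$ is the greatest length of a sequence $(f_i,z_i)\in\mathcal F\times X^2$ such that, for every $i$,
$$D_{f_i}(z_i)>\tau+\Big(\sum_{j<i}D_{f_i}(z_j)^2\Big)^{1/2}.$$

**Assumption 2.**

- Some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-f^\star\|_\infty\le\varepsilon$.
- A known integer $n\ge1$ satisfies $\dim(\mathcal F,\mathcal X_t,T^{-1/2})\le n$ for every $t$.

The dimension is computed within a single round, so it does not restrict how rewards vary across contexts. Put $\ell=\log_2T$ and $\Gamma=\ell(n+\ell)$. Our first result takes the place of a confidence ellipsoid.

**Theorem 1.** *Suppose Assumption 2 holds. Fix a round, a distribution $\nu$ on $\mathcal F$, and a greedy arm $a$. Let $\beta=\lambda/\kappa^2$ and $C_0=10^8$. Then either some duel has $\Phi_\nu\le0$, or*
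$$\Delta_\nu(a)\le C_0\Big(T^{-1/2}+2\sqrt\Gamma\,\varepsilon+\min\big\{\rho\Gamma\beta,\sqrt{\Gamma\beta}\big\}\Big).$$

Below, $C$ and $c$ denote positive absolute constants. The appendix contains all deferred proofs.

**Theorem 2 (SRDB).** *Let $\delta\in(0,1/2]$, $H=32\log(|\mathcal F|/\delta)$, and*
$$M_T=\min\Big\{(\Gamma H/\kappa^2)^{1/3}\,T^{2/3},\ \sqrt{\rho\Gamma HT}/\kappa\Big\}.$$
*Under Assumptions 1 and 2, SRDB with $\lambda=\min\{1,H/M_T\}$ satisfies, with probability at least $1-\delta$,*
$$\mathfrak R_T^a\le C\big(M_T+\sqrt\Gamma\,\varepsilon T\big).$$

For linear rewards, the relevant rate is
$$\Psi(d)=\min\Big\{T,\ (dT/\kappa)^{2/3},\ d\sqrt{LT/\kappa^3}\Big\}.$$

**Corollary 1.** *For linear rewards under Assumption 1, SRDB run on a $1/T$-net of the unit ball has $\mathfrak R_T^a\le C\,\Psi(d)\log^{3/2}(T/\delta)$ with probability at least $1-\delta$.*

This rate cannot be improved, even when nothing changes over time.

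**Theorem 3 (Average regret).** *Let $d\ge1+400\log(10T)$. For every learner, there is a linear instance satisfying Assumption 1 with $\mathbb E\mathfrak R_T^a\ge c\,\Psi(d)$. Its arm set is fixed, and $m_t=g(D_{f^\star}(z_t))$ for one of two prescribed odd functions $g$ whose slopes lie in $[\kappa,L]$.*

**Theorem 4 (Weak regret).** *Let $L=\infty$, $d\ge3$, and $T'=T^{1-2/(d-2)}$. For every learner, there is a linear instance with a fixed arm set, satisfying Assumption 1, such that*
$$\mathbb E\mathfrak R_T^w\ge c\min\big\{T',(dT'/\kappa)^{2/3}\big\}.$$

Corollary 1 with $\delta=1/T$ and Theorem 3 show that the minimax average regret is $\widetilde\Theta(\Psi(d))$ for $d\gtrsim\log T$. Theorem 4 is also tight up to logarithms when $d\ge2+\log T$, since then $T'\ge e^{-2}T$. For fixed $d\ge11$, its exponent $\frac23(1-\frac2{d-2})$ exceeds $\frac12$.

### 3.4 Proof Sketch

#### 3.4.1 Sketch of Proof for Theorems 1 and 2

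If no duel is worth its cost, the candidates approximately agree on a ranking of the relevant arms. Suppose that most candidates nevertheless value their own best arm well above the top-ranked arm. We walk down the ranking, sampling one candidate and its best arm at each level.

Each sampled candidate sees a nearly decreasing sequence of rewards, followed by a jump at its own arm that exceeds the whole preceding descent. This is the pattern in Definition 1, so it can occur at most $n$ times. Hence one arm is nearly optimal for at least half of the candidates (Lemma 2). Comparing that arm with the greedy arm proves Theorem 1. An exponential-weights argument then gives Theorem 2.

#### 3.4.2 Sketch of Proof for Theorems 3 and 4

There is one safe arm and many risky arms. In one environment, all risky arms are poor. In another, most are only slightly worse than the safe arm, and a few hidden ones are better. The annotator in the second environment detects the small gaps so reliably that they look like the large gaps of the first. Searching for the hidden arms is expensive in the first environment, and failing to search is expensive in the second.

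## 4 Further Implications of the Algorithm and Theory

### 4.1 Bradley–Terry–Luce Feedback with Corrections

Suppose that each answer is drawn from the BTL model, whose bias is $\tanh(D/2)$. An adversary may then replace a wrong answer by the right one.

**Corollary 2.** *For linear rewards with $2+\log T\le d\le\sqrt T$, the minimax average and weak regrets in this model are both $\widetilde\Theta((dT)^{2/3})$.*

*Proof.* On $[0,2]$ we have $0.38D\le\tanh(D/2)\le D/2$. The first inequality lets us apply Corollary 1 with $\kappa=0.38$ and $L=\infty$. By the second, the instances of Theorem 4 with $\kappa=1/2$ arise from correcting wrong answers with suitable probabilities. ∎

Without corrections, $\widetilde O(d\sqrt T)$ regret is achievable (Saha, 2021; Li et al., 2024).

### 4.2 The Price of an Unknown Link

For a known link with slopes in $[\kappa,L]$, the leading regret term is $\widetilde O(d\sqrt T/\kappa)$ (Di et al., 2024). Theorem 3 and Corollary 1 show that hiding the link multiplies this rate by $\sqrt{L/\kappa}$, up to logarithms, when $d\gtrsim\log T$. The penalty stops growing at $L/\kappa\approx(\kappa^2T/d^2)^{1/3}$.

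### 4.3 Kernel and Neural Tangent Kernel Rewards

Let $k$ be a kernel with $k(x,x)\le1$, such as a normalized neural tangent kernel. Let $\gamma_T$ be the supremum of $\log\det(I+\mathbf K)$ over Gram matrices $\mathbf K$ of $T$ points of $\mathcal X$, with repetitions allowed.

**Corollary 3.** *If $f^\star$ has RKHS norm at most $1$ and Assumption 1 holds, then SRDB with a suitable class has $\mathfrak R_T^a=\widetilde O(\Psi(1+\gamma_T))$ with probability at least $1-\delta$.*

The regret is sublinear when $\gamma_T=\widetilde o(\sqrt T)$. This parallels the effective-dimension condition that Verma et al. (2025) need with a known link.

## 5 Related Work

**Contextual dueling bandits.** Known links have been studied with linear rewards (Saha, 2021; Bengs et al., 2022; Di et al., 2024; Li et al., 2024), neural rewards (Verma et al., 2025), and general classes (C. Zhang et al., 2026; Ben Yahmed et al., 2026). Di et al. (2025) allow altered answers but pay for their number, which can be linear in $T$ here. For skew-symmetric biases, the preference-regret bound of Dudík et al. (2015) implies regret $\widetilde O(\sqrt{KT\log|\mathcal F|}/\kappa)$ when $f^\star\in\mathcal F$. Our lower bounds therefore need many arms.

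**Unknown links and semi-random noise.** Zhang & Ying (2025) prove convergence to stationary policies, and Kallus (2025) proves offline rates. Kang et al. (2026) treat unknown links with numerical rewards and i.i.d. arms. Diakonikolas et al. (2024) give efficient bandit algorithms under Massart-type noise and compare them with random play. Moitra et al. (2016) showed that a helpful adversary can change a statistical threshold in community detection. Corollary 2 exhibits such an effect in a regret exponent.

**Proof techniques.** Chen & Rakhlin (2025) and Appel & Kosoy (2025) develop decision-estimation frameworks for models that specify sets of distributions. Our reduction of Theorem 2 to Theorem 1 is in the same spirit, and the main new step in the upper bound is Theorem 1. Sorting a sample and then invoking a dimension bound is inspired by Kane et al. (2017). Hiding good arms behind a known arm or an uninformative region appears in Gollapudi et al. (2021) and Rajaraman et al. (2023). The exponent $2/3$ for costly information is familiar from partial monitoring (Bartók et al., 2014).

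## 6 Conclusion

We determined, up to logarithms, the minimax regret of linear contextual dueling bandits with semi-random feedback in dimension $d\gtrsim\log T$. The upper bound also covers general and kernel classes.

The results are statistical. SRDB enumerates $\mathcal F$, so it takes time exponential in $d$ for linear rewards, and we have not optimized its large constants. It also needs to know $\kappa$. Efficient algorithms, the exact exponent in fixed dimension, and accuracy floors that are nonlinear in the gap are left for future work.

## A Theoretical Analysis for SRDB

We write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm of a function of $f$.

### A.1 Nearly Decreasing Sequences

The first lemma uses a dyadic decomposition, as in the Rademacher–Menshov inequality.

**Lemma 1.** *For real numbers $v_0,\dots,v_m$, let $s_{l,j}=v_{j2^l}-v_{(j-1)2^l}$ for $l\ge0$ and $1\le j\le\lfloor m/2^l\rfloor$. Put $U_l=(\sum_j(s_{l,j})_+^2)^{1/2}$ and $W=\sum_lU_l$. Then*
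$$\Big(\sum_{j=1}^m(v_j-v_{j-1})^2\Big)^{1/2}\le v_0-v_m+3W.$$

*Proof.* Let $Q_l=(\sum_j(s_{l,j})_-^2)^{1/2}$. Pairing consecutive increments at level $l$ produces the increments at level $l+1$, with at most one increment $e_l$ left over. Set $e_l=0$ if none is left over. Telescoping over levels gives $\sum_le_l=v_m-v_0$.

For real $p,q$, checking the sign patterns shows that
$$(p_-^2+q_-^2)^{1/2}\le(p+q)_-+(p_+^2+q_+^2)^{1/2}.$$
We apply this to each pair and use Minkowski's inequality. Since $(e_l)_-=(e_l)_+-e_l\le U_l-e_l$, we get
$$Q_l\le Q_{l+1}+U_l+(e_l)_-\le Q_{l+1}+2U_l-e_l.$$
Summing over $l$ yields $Q_0\le2W+v_0-v_m$. The norm in the statement is at most $Q_0+U_0$. ∎

### A.2 Pairwise Agreement Yields a Common Good Arm

**Lemma 2.** *Let $\pi$ be a distribution on $\mathcal F$, let $A=\{x_f:\pi(f)>0\}\subset\mathcal X_t$, and let $h>0$. Let $n\ge\dim(\mathcal F,\mathcal X_t,h/2)$ be a positive integer. Suppose that every $z\in A^2$ satisfies*
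$$\min\big\{\|D_f(z)_+\|_\pi,\ \|D_f(z)_-\|_\pi\big\}\le\sigma:=\frac h{170\sqrt n}.$$
*Then some $x\in A$ satisfies $\pi\{f:f(x_f)-f(x)\le h\}\ge1/2$.*

*Proof.* **Ordering the arms.** This step is Landau's (1953) tournament argument. Write $x\to x'$ if $\|(f(x')-f(x))_+\|_\pi\le\sigma$. The relation is reflexive, and it holds in at least one direction for each pair in $A$. Order $A$ by nonincreasing size of $O(x)=\{x'\in A:x\to x'\}$. We claim that
$$\|(f(x')-f(x))_+\|_\pi\le2\sigma\quad\text{whenever $x$ equals or precedes $x'$.}\tag{2}$$
This is clear if $x\to x'$. Otherwise $x'\in O(x')\setminus O(x)$. Since $|O(x)|\ge|O(x')|$, there is then an arm $x''\in O(x)\setminus O(x')$. Hence $x\to x''\to x'$, and the triangle inequality gives (2).

**Sampling along the order.** Let $x_0$ be the first arm, and let $E=\{f:f(x_f)-f(x_0)>h\}$. Suppose for a contradiction that $\pi(E)>1/2$.

Sort $E$ by the position of $x_f$. Cut $\pi(\cdot\mid E)$ into $N=2n$ consecutive parts of equal mass, splitting atoms if necessary. The normalized parts $\pi_1,\dots,\pi_N$ satisfy $\sum_i\pi_i\le2N\pi$. Draw $f_i\sim\pi_i$ independently and put $x_i=x_{f_i}$. The sequence $x_0,x_1,\dots,x_N$ respects the order.

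Let $U_{i,l}$ and $W_i$ be the quantities of Lemma 1 for the sequence $f_i(x_0),\dots,f_i(x_{i-1})$. For $j<j'<i$, the function $f_i$ is independent of $(x_j,x_{j'})$. Thus (2) gives
$$\sum_{i>j'}\mathbb E\big(f_i(x_{j'})-f_i(x_j)\big)_+^2\le2N\cdot4\sigma^2.$$
There are at most $N2^{-l}$ intervals at level $l$, so $\sum_i\mathbb EU_{i,l}^2\le8N^2\sigma^22^{-l}$. By Cauchy–Schwarz,
$$\sum_i\mathbb EW_i\le\sqrt8\,N^{3/2}\sigma\sum_{l\ge0}2^{-l/2}\le10N^{3/2}\sigma<\frac{nh}6.$$
Fix a realization with $\sum_iW_i<nh/6$. More than $n$ of the $2n$ indices then have $W_i\le h/6$.

**Contradicting the dimension bound.** Put $z_j=(x_j,x_{j-1})$. For each index with $W_i\le h/6$, the fact that $f_i\in E$ and Lemma 1 give
$$D_{f_i}(z_i)>h+f_i(x_0)-f_i(x_{i-1})\ge\frac h2+\Big(\sum_{j<i}D_{f_i}(z_j)^2\Big)^{1/2}.$$
Deleting the other indices can only decrease the right-hand side. Therefore $\dim(\mathcal F,\mathcal X_t,h/2)>n$, a contradiction. ∎

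### A.3 Proof of Theorem 1

We drop the subscript $\nu$ from $I,\Delta,\Phi$. Put $\omega=2\varepsilon$, $r=\Delta(a)$, and
$$G(x)=\mathbb E_\nu[f(a)-f(x)]=\Delta(x)-r\ge0.$$

If $c\le0$, then $\operatorname{dist}(c,B_f(z))\ge\kappa(D_f(z)-\omega)_+$. The symmetric inequality holds for $c\ge0$. Hence every duel satisfies
$$\min\big\{\|(D_f(z)-\omega)_+\|_\nu^2,\ \|(-D_f(z)-\omega)_+\|_\nu^2\big\}\le I(z)/\kappa^2.\tag{3}$$

Suppose that both alternatives of the theorem fail. Then
$$I(x,x')/\kappa^2<4\beta\big(\Delta(x)+\Delta(x')\big)\quad\text{for all }x,x'\in\mathcal X_t,\tag{4}$$
and $r$ exceeds each of $C_0T^{-1/2}$, $C_0\sqrt\Gamma\,\omega$, and $C_0\min\{\rho\Gamma\beta,\sqrt{\Gamma\beta}\}$.

**Step 1: selecting a scale.** Define
$$Y(f)=\max\big\{f(x_f)-f(a),\ G(x_f)/(4\rho)\big\}\in[0,2].$$
Since $\mathbb E_\nu Y\ge r$, the functions with $Y\ge r/2$ contribute at least $r/2$ to this mean. Group them by the interval $[h,2h)$ that contains $Y(f)$, where $h\in\{r/2,r,2r,\dots\}$. At most $\log_2(8/r)\le\ell$ intervals occur.

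Split each group in two. Type I contains the functions with $f(x_f)-f(a)\ge h$. Type II contains the rest, all of which satisfy $G(x_f)\ge4\rho h$. Type II is empty when $\rho=\infty$. One of the resulting groups, of which there are at most $2\ell$, has mass $p$ and scale $h$ with
$$ph\ge\frac r{8\ell},\qquad h\ge\frac r2.\tag{5}$$
Let $\pi$ be $\nu$ conditioned on this group, and let $A=\{x_f:\pi(f)>0\}$.

**Step 2: the group has little disagreement.** Every $x\in A\cup\{a\}$ has $\Delta(x)\le r+8\rho h\le10\rho h$ and $\Delta(x)\le2$. By (4), duels among these arms satisfy $I/\kappa^2\le\min\{80\rho\beta h,16\beta\}$.

If $r>C_0\rho\Gamma\beta$, then (5) gives $ph>C_0\rho n\beta/8$. Otherwise $r>C_0\sqrt{\Gamma\beta}$, and (5) gives $ph^2>C_0^2n\beta/16$. In both cases,
$$\frac{I(z)}{\kappa^2}\le\frac{640\,ph^2}{C_0n}\quad\text{for all }z\in(A\cup\{a\})^2.\tag{6}$$
We also have
$$\omega\le\frac{2h}{C_0\sqrt n},\qquad\omega\le\frac{8ph}{C_0},\qquad\ell^2\beta\le\frac r{C_0}.\tag{7}$$
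The first two bounds follow from (5) and $\sqrt\Gamma\ge\max\{\sqrt n,\ell\}$. The third is immediate in the first case above. In the second case it follows from $\Gamma\beta\le r^2/C_0^2$ and $r\le2$.

By (3), (6) and (7), every $z\in A^2$ satisfies
$$\min\big\{\|D_f(z)_+\|_\pi,\|D_f(z)_-\|_\pi\big\}\le\Big(\sqrt{\frac{640}{C_0}}+\frac2{C_0}\Big)\frac h{\sqrt n}\le\frac{h/2}{170\sqrt n}.$$
The dimension is nonincreasing in its last argument, and $h/4\ge r/8>T^{-1/2}$. So Lemma 2 applies with $h/2$ in place of $h$. It gives an arm $x\in A$ and a subset $S$ of the group such that
$$\nu(S)\ge p/2,\qquad f(x)\ge f(x_f)-h/2\quad\text{for all }f\in S.$$

**Step 3: the duel with the greedy arm.** Write $D=f(a)-f(x)$, so that $\mathbb E_\nu D=G(x)$.

*Suppose the group has type II.* Then $G(x)\ge4\rho h$, and $D+\omega\le h$ on $S$. Let $c$ attain (1) for the duel $(a,x)$.

- If $c\le2Lh$, then $\operatorname{dist}(c,B_f)\ge\kappa(D-\omega-2\rho h)_+$ for every $f$. Jensen's inequality gives $I(a,x)\ge\kappa^2(2\rho h-\omega)^2\ge\kappa^2h^2$.
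- If $c>2Lh$, then every $f\in S$ has $B_f\subset[-1,Lh]$. Hence $I(a,x)\ge L^2h^2p/2$.

Either way, $I(a,x)/\kappa^2\ge ph^2/2$, which contradicts (6).

*Suppose the group has type I.* Then $-D\ge h/2$ on $S$, so $\|(-D-\omega)_+\|_\nu^2\ge ph^2/32$. This exceeds the bound in (6), so the minimum in (3) is attained by its first term. By (4),
$$\|(D-\omega)_+\|_\nu^2\le4\beta\big(2r+G(x)\big).$$
Let $\mu=\mathbb E_\nu D_+$. Then $\mu=G(x)+\mathbb E_\nu D_-\ge G(x)+ph/4$, where $G(x)\ge0$ because $a$ is greedy. By (5) and (7), $r\le32\ell\mu$ and $\omega\le\mu/2$. Jensen's inequality now gives
$$\mu^2/4\le4\beta(64\ell+1)\mu\le260\,\ell\beta\mu.$$
Thus $r\le32\ell\mu\le33280\,\ell^2\beta<r$ by (7), a contradiction. ∎

### A.4 Proof of Theorem 2

Let $\xi=\Gamma H/(\kappa^2T)$ and $\eta=M_T/T=\min\{\xi^{1/3},\sqrt{\rho\xi}\}$. If $\xi>1$, the claim follows from $\mathfrak R_T^a\le2T$. Assume that $\xi\le1$. Then $\eta\ge\sqrt\xi\ge\max\{\xi,T^{-1/2}\}$, and $\lambda=H/M_T=\kappa^2\xi/(\Gamma\eta)\le1$.

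**The total weight.** The function of $c$ in (1) is convex and differentiable. Its minimum over $\mathbb R$ is attained in $[-1,1]$, so its derivative vanishes at $c_t$. Therefore
$$\mathbb E_{\nu_t}b_t=0,\qquad\mathbb E_{\nu_t}b_t^2=I_{\nu_t}(z_t).$$
Since $c_t+b_t/2\in[-1,1]$ and $0\le R_t\le2$, we have $|Z_t|\le\lambda R_t+2|b_t|\le6$ and $Z_t^2\le4\lambda R_t+8b_t^2$. Using $e^v\le1+v+v^2$ for $v\le1$,
$$32\log\mathbb E_{\nu_t}e^{Z_t/32}\le\mathbb E_{\nu_t}\Big[Z_t+\frac{Z_t^2}{32}\Big]\le\frac98\lambda\,\mathbb E_{\nu_t}R_t-\frac14I_{\nu_t}(z_t)\le\Phi_{\nu_t}(z_t).$$
As $\nu_{T+1}(f^\circ)\le1$, it follows that
$$\sum_tZ_t(f^\circ)\le32\log|\mathcal F|+\sum_t\Phi_{\nu_t}(z_t).\tag{8}$$

**The weight of $f^\circ$.** Assumptions 1 and 2 imply $m_t\in B_{f^\circ}(z_t)$. With $b=b_t(f^\circ)$, the nearest-point property gives $b(m_t-c_t)\ge b^2$. Conditionally on the past and $z_t$, Hoeffding's lemma yields
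$$\mathbb E\exp\big(-b(y_t-c_t)+b^2/2\big)\le\exp\big(b^2-b(m_t-c_t)\big)\le1.$$
Apply Markov's inequality to the product of these exponentials over $t$. With probability at least $1-\delta$,
$$\sum_tZ_t(f^\circ)\ge\lambda\sum_tR_t(f^\circ)-\log(1/\delta).$$
Combining this with (8) and $\mathfrak R_T^a\le\sum_tR_t(f^\circ)+2\varepsilon T$ gives
$$\mathfrak R_T^a\le\frac H\lambda+\frac1\lambda\sum_t\Phi_{\nu_t}(z_t)+2\varepsilon T.\tag{9}$$

**Tuning.** We have $\Gamma\beta=\xi/\eta$. Both possible values of $\eta$ give $\min\{\rho\Gamma\beta,\sqrt{\Gamma\beta}\}\le\eta$. The algorithm minimizes $\Phi_{\nu_t}$, and $\Phi_{\nu_t}(a,a)\le2\lambda\Delta_{\nu_t}(a)$. Theorem 1 therefore implies
$$\Phi_{\nu_t}(z_t)\le4C_0\lambda\big(\eta+\sqrt\Gamma\,\varepsilon\big).$$
Substituting this into (9) completes the proof. ∎

### A.5 Proofs of Corollaries 1 and 3

**Corollary 1.** The unit ball contains a $1/T$-net of size at most $(3T)^d$. Thus $\varepsilon=1/T$ and $H=O(d\log(T/\delta))$.

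Take a sequence of length $m$ as in Definition 1, with parameters $\theta_i$ and arm differences $w_i$. Let $V_i=I/T+\sum_{j\le i}w_jw_j^\top$. Then $\langle\theta_i,w_i\rangle>\|\theta_i\|_{V_{i-1}}$, so $\|w_i\|_{V_{i-1}^{-1}}>1$ and $\det V_i>2\det V_{i-1}$. Bounding the determinant by the trace gives $2^m\le(1+4mT/d)^d$, whence $m=O(d\log T)$. Theorem 2 with $\Gamma=O(d\log^2T)$, together with $\mathfrak R_T^a\le2T$, proves the claim. ∎

**Corollary 3.** Let $N=\lfloor\gamma_T/\log2\rfloor+1$. We may assume $N\le\sqrt T$, since otherwise the bound is trivial. Put $m=\lfloor T/N\rfloor$.

We claim that all feature vectors lie within distance $m^{-1/2}$ of some subspace of dimension less than $N$. If not, we can choose $N$ feature vectors, each at distance more than $m^{-1/2}$ from the span of its predecessors. Their Gram matrix satisfies $\det(m\mathbf K)>1$. Repeating each point $m$ times and using Minkowski's determinant inequality gives
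$$e^{\gamma_T}\ge\det(I+m\mathbf K)\ge\big(1+\det(m\mathbf K)^{1/N}\big)^N>2^N,$$
which contradicts the choice of $N$.

Project the features onto this subspace and use the net from Corollary 1. Assumption 2 holds with $\varepsilon=m^{-1/2}+1/T$ and $n=O(N\log T)$. The term $\sqrt\Gamma\,\varepsilon T$ in Theorem 2 is $\widetilde O(N\sqrt T)$, and $N\sqrt T\le\Psi(N)$. ∎

## B Theoretical Analysis for the Lower Bounds

### B.1 Two Environments That Are Hard to Distinguish

In this appendix $k$ is a positive integer. Let $P$ be the law of $\mathcal N(0,I_k/(4k))$ conditioned on the unit ball. By Markov's inequality, $P$ is at most twice the unconditioned Gaussian measure.

We use the following consequence of Brascamp & Lieb (1976). If a density is proportional to $\exp(-\|u\|^2/(2\sigma^2))$ times a log-concave function, then its covariance is at most $\sigma^2I$.

For each $u$ in the unit ball, consider two environments $\mathsf A_u$ and $\mathsf B_u$. All of them share one fixed arm set, and in each the bias depends only on the duel. Some duels are designated as *probes*.

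**Lemma 3.** *Fix either notion of regret and $q\in(0,1)$. Suppose that each duel $z$ has a set $S(z)$ with $P(S(z))\le q/T$ such that:*

1. *In $\mathsf A_u$, the bias of a probe is affine in $u$, has gradient norm at most $\gamma$, and lies in $[-\frac12,\frac12]$. The bias of any other duel does not depend on $u$.*
2. *If $u\notin S(z)$, then $z$ has the same bias in $\mathsf A_u$ and $\mathsf B_u$.*
3. *If $u\notin S(z)$, then $z$ has regret at least $r_B$ in $\mathsf B_u$. If moreover $z$ is a probe, it has regret at least $r_A$ in $\mathsf A_u$.*

*Let $N\ge0$ be an integer with $N\gamma^2/(3k)+\log2\le\frac12\log(1/q)$. Then every learner has expected regret at least $\frac14\min\{(N+1)r_A,Tr_B\}$ in one of these environments.*

*Proof.* We bound the regret averaged over $u\sim P$, so we may assume that the learner is deterministic. Run it in $\mathsf A_u$. Stop after round $T$, or as soon as it selects its $(N+1)$-st probe, without recording the outcome of that probe. Let $\mathcal H$ be the transcript.

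At every step, the posterior density of $u$ is proportional to the Gaussian density times the indicator of the ball times positive affine likelihoods. Hence the bias $m(u)$ of a probe has posterior variance at most $\gamma^2/(4k)$. Bounding KL divergence by $\chi^2$ divergence, the outcome of a probe carries information at most
$$\frac{\operatorname{Var}m(u)}{1-(\mathbb Em(u))^2}\le\frac{\gamma^2}{3k}.$$
Other outcomes carry none. By the chain rule, the mutual information $J$ between $u$ and $\mathcal H$ is at most $N\gamma^2/(3k)$.

Let $S(\mathcal H)$ be the union of $S(z)$ over the duels in $\mathcal H$. Under the product of the marginals of $u$ and $\mathcal H$, the event $u\in S(\mathcal H)$ has probability at most $q$. By data processing,
$$\Pr\{u\in S(\mathcal H)\}\le\frac{J+\log2}{\log(1/q)}\le\frac12.$$

Whenever $u\notin S(\mathcal H)$, the transcript has the same probability in $\mathsf A_u$ and $\mathsf B_u$. It either contains $N+1$ probes, which cost at least $(N+1)r_A$ in $\mathsf A_u$, or contains $T$ rounds, which cost at least $Tr_B$ in $\mathsf B_u$. Regret is nonnegative in every round. So the two averaged regrets sum to at least $\frac12\min\{(N+1)r_A,Tr_B\}$. ∎

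### B.2 Proof of Theorem 3

Let $k=d-1$, $s=\Psi(d)/(2T)\le1/2$, and $b=\min\{\rho,1/(2s)\}\ge1$. The arms are $a=0$ and $x_v=(1,v)/\sqrt2$ for $v\in\{\pm k^{-1/2}\}^k$. The arm $a$ has reward $0$, and
$$f^{\mathsf B}_u(x_v)=s\big(\langle u,v\rangle-0.2\big),\qquad f^{\mathsf A}_u(x_v)=f^{\mathsf B}_u(x_v)-0.05(b-1)s.$$
These rewards are linear, with parameter norms at most $\sqrt{2.08}\,bs<1$. All reward differences lie in $[-1,1]$.

In $\mathsf A_u$, the link is $g_A(D)=\kappa D$. In $\mathsf B_u$, it is the continuous odd function $g_B$ with slope $b\kappa$ for $|D|\in[0.1s,0.15s]$ and slope $\kappa$ elsewhere. Both links satisfy Assumption 1 on $[-1,1]$.

Every duel except $(a,a)$ is a probe. Let $S(z)$ consist of those $u$ for which $\max_v\langle u,v\rangle<0.3$, or $|\langle u,v\rangle|>0.05$ for some arm $x_v$ in $z$.

The function $\max_v\langle u,v\rangle=\|u\|_1/\sqrt k$ is $1$-Lipschitz, and its mean under the unconditioned Gaussian is $(2\pi)^{-1/2}>0.39$. Gaussian concentration therefore gives
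$$P(S(z))\le2\big(e^{-2k(0.09)^2}+4e^{-k/200}\big)\le10e^{-k/200}.$$
Since $k\ge400\log(10T)$, we may take $q=e^{-k/400}$. We now check the conditions of Lemma 3, with $u\notin S(z)$ in conditions 2 and 3.

1. This condition holds with $\gamma=2\kappa s$.
2. For $z=(x_v,x_{v'})$, both environments have the same gap. Its size is at most $0.1s$, where the links agree. For $z=(a,x_v)$, the gap $D$ in $\mathsf B_u$ is at least $0.15s$. Hence $g_B(D)=\kappa(D+0.05(b-1)s)$, which is the bias in $\mathsf A_u$. The remaining duels follow from oddness.
3. In $\mathsf B_u$, the best reward is at least $0.1s$ and both played rewards are at most $0$, so $r_B=0.1s$. In $\mathsf A_u$, a played arm $x_v$ has reward at most $-0.05bs$, so $r_A=0.025bs$.

Take $N=\lfloor k^2/(2400\kappa^2s^2)\rfloor$. Since $k\ge400\log20$,
$$\frac{N\gamma^2}{3k}+\log2\le\frac k{1800}+\frac k{1600}\le\frac12\log\frac1q.$$
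Lemma 3 gives expected regret at least $c\min\{bd^2/(\kappa^2s),\,sT\}$.

The definition of $s$ implies $s^2\le\rho d^2/(\kappa^2T)$ and $2s^3\le d^2/(\kappa^2T)$. For either value of $b$, the minimum therefore equals $sT=\Psi(d)/2$. ∎

### B.3 Proof of Theorem 4

Let
$$k=d-2,\qquad w=\frac{T^{-1/k}}{300},\qquad s=\frac1{20}\min\Big\{1,\Big(\frac{k^2}{\kappa^2T'}\Big)^{1/3}\Big\}.$$
The arms are $a=0$ and $x_v=(1,v,\|v\|^2)/\sqrt3$, where $v$ ranges over a finite $(w/2)$-net contained in the unit ball of $\mathbb R^k$. The arm $a$ has reward $0$, and
$$f^{\mathsf B}_u(x_v)=s\big(w^2-\|v-u\|^2\big),\qquad f^{\mathsf A}_u(x_v)=f^{\mathsf B}_u(x_v)-\tfrac14.$$
Expanding the square shows that both rewards are linear, with parameter norms at most $\sqrt{3(0.3^2+0.1^2+0.05^2)}<1$.

The probes are the duels that do not contain $a$. In both environments, a probe with gap $D$ has bias $\kappa D$, and any other duel has bias $\frac\kappa2\operatorname{sign}(D)$. All gaps have size at most $1/2$, so Assumption 1 holds with $L=\infty$.

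Let $S(z)$ be the union of the closed balls of radius $w$ around the points $v$ used in $z$. The Gaussian density is at most $(2k/\pi)^{k/2}$, and such a ball has volume at most $(2\pi e/k)^{k/2}w^k$. Hence
$$P(S(z))\le4\big(2\sqrt e\,w\big)^k\le e^{-3k}/T,$$
and we take $q=e^{-3k}$. We again check the conditions of Lemma 3, with $u\notin S(z)$ in conditions 2 and 3.

1. The term $\|u\|^2$ cancels in the gap of a probe, so its bias is affine with $\gamma=4\kappa s$. In $\mathsf A_u$, the arm $a$ always beats every other arm by at least $0.2$. The other biases therefore do not depend on $u$.
2. Probes have equal gaps in the two environments. In both environments, $a$ beats every arm $x_v$ in $z$, so the other biases also agree.
3. For weak regret, $r_A=0.2$. In $\mathsf B_u$, the best reward is at least $\frac34sw^2$ and both played rewards are at most $0$, so $r_B=\frac34sw^2$.

With $N=\lfloor k^2/(8\kappa^2s^2)\rfloor$, we have $N\gamma^2/(3k)+\log2\le2k/3+\log2\le3k/2$. Lemma 3 gives
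$$\mathbb E\mathfrak R_T^w\ge c\min\big\{k^2/(\kappa^2s^2),\ sT'\big\}=c\,sT'.$$
Since $sT'=\frac1{20}\min\{T',(kT'/\kappa)^{2/3}\}$ and $k\ge d/3$, the theorem follows. ∎
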